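# A Dimension Count for Joint Sparsity with Partially Known Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Besson, Perdios, Wiaux and Thiran showed that a $k$-row-sparse matrix $\boldsymbol X$, whose support contains a known set $J_0$, is recovered from $\boldsymbol Y=\boldsymbol A\boldsymbol X$ by $\ell_0$-minimization outside $J_0$ whenever $2k<\operatorname{spark}(\boldsymbol A)+\operatorname{rank}([\boldsymbol Y,\boldsymbol A_{J_0}])-1$. We prove this theorem with one application of the dimension formula for a sum of two subspaces. No auxiliary problem or earlier uniqueness theorem is needed. We also condense the proof of their error bound for normalized hard thresholding, under the same restricted isometry condition and with one sign corrected.**

***Index Terms*—Compressed sensing, joint sparsity, partially known support, spark, hard thresholding.**

## I. Introduction

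Compressed sensing [1] is concerned with recovering a sparse vector from few linear measurements. In its multiple measurement vectors (MMV) form, the unknown is a matrix $\boldsymbol X\in\mathbb K^{n\times N}$ with few non-zero rows, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Given $\boldsymbol A\in\mathbb K^{m\times n}$ and $\boldsymbol Y=\boldsymbol A\boldsymbol X$, one solves

$$\min_{\boldsymbol Z\in\mathbb K^{n\times N}}\|\boldsymbol Z\|_{0,\mathrm{row}}\ \text{ subject to }\ \boldsymbol Y=\boldsymbol A\boldsymbol Z,\tag{1}$$

where $\|\boldsymbol Z\|_{0,\mathrm{row}}$ is the number of non-zero rows of $\boldsymbol Z$.

Two lines of work show that a high rank favors uniqueness. In signal processing, Wax and Ziskind [2] give a rank-dependent condition for source localization, Chen and Huo [3] give one for Problem (1), and Davies and Eldar [4] show that the latter is sharp in the worst case. In coding theory, the same question arises for interleaved codes, where Roth and Vontobel [5] treat both errors and erasures.

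Prior knowledge of part of the support also helps, as Vaswani and Lu [6] show for a single vector. Besson *et al.* [7] combine the two kinds of information in their main uniqueness result, Theorem 2 of [7]. They prove it by building an augmented MMV problem and invoking the theorem of Chen and Huo, which carries the difficulty.

In this letter, we prove the result directly. The point is that two sparse representations of the same data give two column spans with a large intersection, and hence a small sum. Section II-B contains this proof and compares it with earlier ones. Section II-C treats the error bound of [7] for hard thresholding, where our proof only condenses standard arguments. Section III concludes, and the Appendix deals with a sign in that bound. Theorems are numbered as in [7].

## II. Joint Sparsity with Partially Known Support

### A. Notation

For $S\subset\{1,\dots,n\}$, we write $\bar S$ for its complement and $\boldsymbol A_S$ for the columns of $\boldsymbol A$ indexed by $S$. The matrix $\boldsymbol X_{(S)}$ is obtained from $\boldsymbol X$ by zeroing the rows outside $S$, and $\operatorname{supp}(\boldsymbol X)$ indexes the non-zero rows of $\boldsymbol X$. Column spans are denoted by $\mathcal R(\cdot)$, and the Frobenius and spectral norms by $\|\cdot\|_F$ and $\|\cdot\|_2$. The least size of a linearly dependent set of columns of $\boldsymbol A$ is $\operatorname{spark}(\boldsymbol A)$.

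Throughout, $J_0$ is a known index set, $1\le k\le n$, and

$$J=J_0\cup\operatorname{supp}(\boldsymbol X),\qquad |J|\le k.$$

The setting of [7] is the case $J_0\subset\operatorname{supp}(\boldsymbol X)$. We do not need this inclusion.

### B. Uniqueness of the $\ell_0$-norm Minimizer

Rows indexed by $J_0$ are not penalized, so Problem (1) becomes

$$\min_{\boldsymbol Z\in\mathbb K^{n\times N}}\|\boldsymbol Z_{(\bar J_0)}\|_{0,\mathrm{row}}\ \text{ subject to }\ \boldsymbol Y=\boldsymbol A\boldsymbol Z.\tag{2}$$

In this subsection we assume that the columns of $\boldsymbol A$ are dependent, since uniqueness is otherwise trivial. We begin with the rank-blind guarantee and the counting argument of [7], which serves as a model for the main proof.

**Theorem 1.** *If $\boldsymbol Y=\boldsymbol A\boldsymbol X$, $|J|\le k$ and*

$$k<\frac{\operatorname{spark}(\boldsymbol A)+|J_0|}{2},\tag{3}$$

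*then $\boldsymbol X$ is the unique solution of (2).*

*Proof.* Let $\boldsymbol Z$ be feasible with objective value at most that of $\boldsymbol X$, so that $T=J_0\cup\operatorname{supp}(\boldsymbol Z)$ has at most $k$ elements. Both $J$ and $T$ contain $J_0$, hence $|J\cup T|\le 2k-|J_0|<\operatorname{spark}(\boldsymbol A)$. The columns of $\boldsymbol A_{J\cup T}$ are therefore independent, and $\boldsymbol A(\boldsymbol X-\boldsymbol Z)=\boldsymbol 0$ forces $\boldsymbol Z=\boldsymbol X$. □

The main theorem follows by counting dimensions instead of indices.

**Theorem 2.** *Let $\boldsymbol Y=\boldsymbol A\boldsymbol X$, $|J|\le k$ and $\boldsymbol Y_a=[\boldsymbol Y,\boldsymbol A_{J_0}]$. If*

$$k<\frac{\operatorname{spark}(\boldsymbol A)+\operatorname{rank}(\boldsymbol Y_a)-1}{2},\tag{4}$$

*then $\boldsymbol X$ is the unique solution of (2).*

*Proof.* Let $\boldsymbol Z$ be feasible with objective value at most that of $\boldsymbol X$, so that $T=J_0\cup\operatorname{supp}(\boldsymbol Z)$ has at most $k$ elements. The spaces $\mathcal R(\boldsymbol A_J)$ and $\mathcal R(\boldsymbol A_T)$ have dimension at most $k$, and both contain $\mathcal R(\boldsymbol Y_a)$. Their sum thus has dimension

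$$\operatorname{rank}(\boldsymbol A_{J\cup T})\le 2k-\operatorname{rank}(\boldsymbol Y_a)<\operatorname{spark}(\boldsymbol A)-1.\tag{5}$$

Any $\operatorname{spark}(\boldsymbol A)-1$ columns of $\boldsymbol A$ are independent, so $\boldsymbol A_{J\cup T}$ has fewer columns than that. Its columns are therefore independent, and $\boldsymbol A(\boldsymbol X-\boldsymbol Z)=\boldsymbol 0$ forces $\boldsymbol Z=\boldsymbol X$. □

Besides the definition of the spark, the proof uses only the identity $\dim(\mathcal U+\mathcal V)=\dim\mathcal U+\dim\mathcal V-\dim(\mathcal U\cap\mathcal V)$. Taking $J_0=\emptyset$ yields Theorem 2.4 of [3], so the result on which [7] relies comes out as a special case.

The shortest complete earlier argument we know of is that of Roth and Vontobel [5, Lemma 1 and Theorem 2]. Their erasures play the role of $J_0$ and their minimum distance is the spark. Their condition coincides with (4) when $k=|J|$ and $\boldsymbol A_J$ has independent columns. Their proof has three stages:

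1. The Singleton bound relates the support size of $\boldsymbol X-\boldsymbol Z$ to its rank.
2. This support size and this rank are each estimated in terms of the overlap of the two supports.
3. Erasures are reduced to the erasure-free case by row operations and puncturing.

All three stages disappear in (5). The rank of $\boldsymbol X-\boldsymbol Z$ and the overlap of the supports are never estimated. The known columns need no separate treatment, because they lie in both spans just as the measurements do.

Intersecting the spans of two supports is not itself a new idea. Tropp [8], for instance, uses it to study the representations of a generic sparse vector. Our contribution is the observation that it proves Theorem 2 in one step.

### C. Hard Thresholding with Partially Known Support

We now let $\boldsymbol Y=\boldsymbol A\boldsymbol X+\tilde{\boldsymbol E}$ with $\tilde{\boldsymbol E}$ arbitrary. Our $\boldsymbol X$ is the matrix written $\boldsymbol X_{(J)}$ in [7]. The asymmetric restricted isometry constants $L_s$ and $U_s$ are the least non-negative numbers such that

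$$(1-L_s)\|\boldsymbol x\|_2^2\le\|\boldsymbol A\boldsymbol x\|_2^2\le(1+U_s)\|\boldsymbol x\|_2^2$$

for every $\boldsymbol x$ with at most $s$ non-zero entries.

Simultaneous normalized iterative hard thresholding with partially known support (SNIHT-PKS) starts from $\boldsymbol X^0=\boldsymbol 0$ and computes

$$\boldsymbol V^i=\boldsymbol X^{i-1}+\omega_i\boldsymbol A^*(\boldsymbol Y-\boldsymbol A\boldsymbol X^{i-1}),\qquad \boldsymbol X^i=\boldsymbol V^i_{(T_i)}.\tag{6}$$

The set $T_i$ consists of $J_0$ and the indices of $k-|J_0|$ rows of $\boldsymbol V^i$ of largest $\ell_2$-norm outside $J_0$. The normalized step [9] is $\omega_i=\|\boldsymbol G\|_F^2/\|\boldsymbol A\boldsymbol G\|_F^2$, where $\boldsymbol G$ is the gradient restricted to the current support estimate, which has at most $k$ elements. We take $\omega_i=1$ if $\boldsymbol G=\boldsymbol 0$. The only property of the step that we use is

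$$1-L_k\le\omega_i^{-1}\le 1+U_k.\tag{7}$$

**Theorem 3.** *Let $\boldsymbol Y=\boldsymbol A\boldsymbol X+\tilde{\boldsymbol E}$ and $|J|\le k$. Let $c,d\in\mathbb N$ satisfy $ck\ge 3k-2|J_0|$ and $dk\ge 2k-|J_0|$. If $2U_{ck}+2L_{ck}+L_k<1$, then the iterates of SNIHT-PKS satisfy*

$$\|\boldsymbol X^i-\boldsymbol X\|_F\le\alpha^i\|\boldsymbol X\|_F+\frac{\beta}{1-\alpha}\|\tilde{\boldsymbol E}\|_F,\tag{8}$$

*where*

$$\alpha=2\,\frac{U_{ck}+L_{ck}}{1-L_k},\qquad\beta=2\,\frac{\sqrt{1+U_{dk}}}{1-L_k}.$$

*Proof.* Put $\varepsilon_i=\|\boldsymbol X^i-\boldsymbol X\|_F$ and $T_0=J_0$. Fix $i\ge1$ and write $\boldsymbol V,T,\omega$ for $\boldsymbol V^i,T_i,\omega_i$. Define

$$P=J\cup T,\qquad Q=P\cup T_{i-1},\qquad\boldsymbol W=\boldsymbol V_{(P)}-\boldsymbol X.$$

The sets $J$, $T$ and $T_{i-1}$ contain $J_0$ and have at most $k$ elements, so $|P|\le dk$ and $|Q|\le ck$.

The sets $J\setminus T$ and $T\setminus J$ avoid $J_0$, and the first is no larger than the second. By the choice of $T$, and since $\boldsymbol X$ vanishes outside $J$,

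$$\|\boldsymbol V_{(J\setminus T)}\|_F\le\|\boldsymbol V_{(T\setminus J)}\|_F=\|\boldsymbol W_{(T\setminus J)}\|_F.\tag{9}$$

As $\boldsymbol X^i-\boldsymbol X=\boldsymbol W-\boldsymbol V_{(J\setminus T)}$, we obtain $\varepsilon_i\le2\|\boldsymbol W\|_F$.

Next, (6) gives

$$\boldsymbol W=\omega\big[(\omega^{-1}\boldsymbol I-\boldsymbol A^*\boldsymbol A)(\boldsymbol X^{i-1}-\boldsymbol X)+\boldsymbol A^*\tilde{\boldsymbol E}\big]_{(P)},$$

where $\boldsymbol X^{i-1}-\boldsymbol X$ is supported in $Q\supset P$. The number $\omega^{-1}$ and the eigenvalues of $\boldsymbol A_Q^*\boldsymbol A_Q$ all lie in $[1-L_{ck},1+U_{ck}]$. Hence $\|\omega^{-1}\boldsymbol I-\boldsymbol A_Q^*\boldsymbol A_Q\|_2\le U_{ck}+L_{ck}$. Together with $\|\boldsymbol A_P\|_2\le\sqrt{1+U_{dk}}$ and (7), this yields

$$\varepsilon_i\le2\|\boldsymbol W\|_F\le\alpha\,\varepsilon_{i-1}+\beta\|\tilde{\boldsymbol E}\|_F.\tag{10}$$

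The hypothesis gives $\alpha<1$, and iterating (10) from $\varepsilon_0=\|\boldsymbol X\|_F$ proves (8). □

The factor 2 for thresholding comes from Blumensath and Davies [10], the support count from Carrillo *et al.* [11], and the MMV analysis with asymmetric constants from Blanchard *et al.* [9].

The statement in [7] has $\sqrt{1-U_{dk}}$ in $\beta$, apparently a misprint. The Appendix shows that this version is false for unrestricted $d$. It also proves this version for $d\le c$, a range that contains the smallest admissible $d$.

## III. Conclusion

The rank-blind and rank-aware uniqueness conditions express the same count. Two sets of size at most $k$ that share $J_0$ have a union of size at most $2k-|J_0|$. Two spaces of dimension at most $k$ that share $\mathcal R(\boldsymbol Y_a)$ have a sum of dimension at most $2k-\operatorname{rank}(\boldsymbol Y_a)$. Comparing the second number with the spark proves the main theorem of [7].

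## Appendix: The Sign in the Noise Constant

Let $\beta_-=2\sqrt{1-U_{dk}}/(1-L_k)$ be the constant printed in [7].

**Proposition 1.** *Under the hypotheses of Theorem 3, the bound (8) holds with $\beta_-$ in place of $\beta$ if $d\le c$. It can fail with $\beta_-$ if $d>c$.*

*Proof.* Suppose $d\le c$. We sharpen the factor 2 in the manner of Foucart [12] and of Shen and Li [13], the latter of whom obtain the optimal factor $(1+\sqrt5)/2$. Let $a$, $b$ and $h$ be the Frobenius norms of $\boldsymbol W$ on $T\setminus J$, $J\setminus T$ and $J\cap T$, respectively. By (9) and $2ab\le\frac23a^2+\frac32b^2$,

$$\varepsilon_i^2\le h^2+a^2+(a+b)^2\le h^2+\tfrac83a^2+\tfrac52b^2\le\tfrac{25}{9}\|\boldsymbol W\|_F^2.$$

The second inequality in (10) then gives $\varepsilon_i\le\frac56(\alpha\varepsilon_{i-1}+\beta\|\tilde{\boldsymbol E}\|_F)$, so that

$$\varepsilon_i\le\alpha^i\|\boldsymbol X\|_F+\frac{5\beta}{6-5\alpha}\|\tilde{\boldsymbol E}\|_F.$$

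Put $u=U_{dk}$. Since $d\le c$, we have $2u\le\alpha<1$, and

$$\frac{\beta}{\beta_-}=\sqrt{1+\frac{2u}{1-u}}\le1+\frac{u}{1-u}\le1+\frac{1}{5(1-2u)}\le\frac{6-5\alpha}{5(1-\alpha)}.$$

The middle inequality is equivalent to $(1-3u)^2+u^2\ge0$. Thus $5\beta/(6-5\alpha)\le\beta_-/(1-\alpha)$, which proves the first claim.

For the second, take $m=n=7$, $N=k=1$ and $J_0=\emptyset$. Let $\boldsymbol A=(\boldsymbol I+\frac17\boldsymbol 1\boldsymbol 1^*)^{1/2}$, where $\boldsymbol 1$ is the all-ones vector. Then $L_s=0$ and $U_s=s/7$ for $1\le s\le7$. With $c=3$ and $d=7$, the hypotheses hold, $\alpha=6/7$ and $\beta_-=0$. The bound would force $\boldsymbol X^i\to\boldsymbol X$ for every $\tilde{\boldsymbol E}$. However, with $\boldsymbol e_1$ the first coordinate vector, the pairs $(\boldsymbol X,\tilde{\boldsymbol E})=(\boldsymbol e_1,\boldsymbol 0)$ and $(2\boldsymbol e_1,-\boldsymbol A\boldsymbol e_1)$ give the same $\boldsymbol Y$. They therefore give the same iterates, which cannot converge to both signals. □
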